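# Distance-Aware Influence Maximization under Arbitrary Monotone Decay: Near-Linear Bicriteria Indexes for the Plane and Planar Road Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A distance-aware influence maximization (DAIM) query names a location $q$ and a budget $k$. It asks for $k$ seeds of maximum influence when users are weighted by their proximity to $q$. The original indexes for this problem assume one exponential decay function shared by all users. We give each of the $n$ users an arbitrary non-increasing decay function, fixed at indexing time, with values in $\{0\}\cup[1/W,1]$. Queries come from a finite set of $N$ locations in the Euclidean plane, and $\tilde O$ hides factors polylogarithmic in $n$, $N$, $W$ and $1/\epsilon$. In time polynomial in the network size, $N$, $\log W$ and $1/\epsilon$, we build an index of size $\tilde O(n)$. With high probability it answers every query in $O(k\log(1/\epsilon))+\tilde O(1)$ time, returning $O(k\log(1/\epsilon))$ seeds that achieve $1-\epsilon$ times the best spread of $k$ seeds. A second index returns at most $k$ seeds with ratio $1/20$. Both extend to planar road networks with $N$ vertices, with size $\tilde O(n+N)$ and an extra $O(k\log k)$ query time. Some relaxation is unavoidable. On a pointer machine, any ratio above $1/2$ with $k$ seeds and $O(k)+n^{o(1)}$ query time needs $n^{2-o(1)}$ space. The factor $\log(1/\epsilon)$ is necessary for polynomial-time methods unless NP $\subseteq$ BPP.

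**Index Terms**—Influence maximization, distance-aware, index, Voronoi diagram, bicriteria approximation, lower bound

## 1 Introduction

Influence maximization asks for $k$ users from whom a message spreads furthest through a social network [1]. If the message advertises a physical place, a reached user is valuable only to the extent that the user will travel there. Wang, Zhang, Zhang and Lin [2] capture this with the DAIM problem, in which user $v$ has weight $ce^{-\alpha d(v,q)}$ for a promoted location $q$. Since a platform receives many such queries, their goal is an index that is computed once and then serves any location online, with a guarantee.

Their method RIS-DA solves the problem offline at sampled locations, called pivots. It uses the nearest pivot to bound the optimum of a query from below, and then runs a greedy algorithm on stored samples. It achieves ratio $1-1/e-\epsilon$. However, the number of samples is proportional to $n$ divided by that lower bound, and every query processes samples again.

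**Motivation.** The use of the nearest pivot rests on a special property of exponential decay: moving $q$ by a distance $\delta$ changes every weight by a factor of at most $e^{\alpha\delta}$. Many natural models of customers lack this property.

**Example 1.** *A gym is about to open. Some users will walk one kilometre and no further. Some will switch only if the new gym is closer than their current one, as in reverse nearest neighbour models [3]. Others divide their visits according to a gravity model [4], and drivers measure distance along roads. Moving the gym across the street can change many weights from 1 to 0, so the seeds of the nearest pivot may be worthless. The only thing these users have in common is that none prefers a gym further away.*

We show that this monotonicity, together with planarity, is enough for an index of near-linear size whose query time is nearly the time to write the answer.

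**Challenges.** *First*, there is no continuity to exploit. The $n$ users' circles of willingness can cut the plane into $\Theta(n^2)$ regions with different audiences. We therefore use several pivots at once. Every user either lies in the Voronoi cell of the query or is at least as close to one of its Voronoi neighbours. For suitably sampled pivots, the cell holds few users and has $O(1)$ neighbours.

*Second*, a neighbour may spend all its seeds on users who are irrelevant to the query. We resolve this by a dichotomy on the greedy marginal gains. If the gains fall geometrically, the neighbours' seeds soon leave almost nothing to gain. If they stall, there is a large amount of influence that no $k$ seeds can capture. A constant share of it can be borrowed from one more pivot, and this share pays for everything the neighbours missed.

**Contributions.** We assume a finite set of $N$ admissible locations and personal non-increasing decay functions with values in $\{0\}\cup[1/W,1]$, all known at indexing time. Construction time is polynomial in $N$. In the plane, index size and query time depend on $N$ only polylogarithmically, so the set can be a fine coordinate grid.

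- We present AUG-DA, an index of size $\tilde O(n)$ for the plane. It returns $O(k\log(1/\epsilon))$ seeds that achieve $1-\epsilon$ times the $k$-seed optimum, in $O(k\log(1/\epsilon))+\tilde O(1)$ time. With high probability, one index is correct for all locations and all budgets (Theorem 1).
- We present FIX-DA, an index of size $\tilde O(n)$ that returns at most $k$ seeds with ratio $1/20$ in $O(k)+\tilde O(1)$ time (Theorem 2).
- Both indexes work on planar road networks with $N$ vertices, with size $\tilde O(n+N)$ and an extra $O(k\log k)$ query time. The ratio of FIX-DA is then $1/10$.
- We prove that the usual guarantee, $1-1/e-\epsilon$ with $k$ seeds, is impossible at these costs on a pointer machine, even when all users share one cutoff radius (Theorem 3). The number of seeds used by AUG-DA is optimal up to a constant factor unless NP $\subseteq$ BPP (Lemma 8).

The results are theoretical. The hidden constants are large, and we report no experiments.

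**Roadmap.** Section 2 gives definitions and tools. Section 3 develops two structures for selecting pivots. Sections 4 and 5 use them to build AUG-DA and FIX-DA. Section 6 proves the lower bounds, Section 7 reviews related work, and Section 8 concludes.

## 2 Background

### 2.1 Problem Definition

The social network is a directed graph $\mathcal G=(V,E)$ with $n$ users. Each user has a position, and queries come from a set $X$ of $N\ge2$ locations. We consider two geometries.

- **The plane.** Users and locations are points of $\mathbb R^2$, and $d$ is the Euclidean distance.
- **A road network.** $X$ is the vertex set of a connected, simple, undirected planar graph with positive edge lengths. Users sit at vertices, and $d$ is the shortest-path distance.

**Diffusion Model.** We use the independent cascade model [1]. A random *instance* of $\mathcal G$ keeps each edge independently with its given probability, and $I(S,v)$ is the probability that $S$ reaches $v$. The upper bounds use only the ability to sample instances, so they also cover the linear threshold model.

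**Definition 1 (Spread under Personal Decay).** *Each user $v$ has a non-increasing function $\varphi_v:[0,\infty)\to\{0\}\cup[1/W,1]$, computable in polynomial time. Put $w(v,q)=\varphi_v(d(v,q))$ and*
$$I_q(S)=\sum_{v\in V}w(v,q)\,I(S,v),\qquad OPT_q^k=\max_{|S|\le k}I_q(S).$$

Functions that take smaller positive values can be rounded to zero below $1/W$, which changes any spread by at most $n/W$. The only geometric property of the weights that we use is
$$d(v,y)\le d(v,x)\ \Longrightarrow\ w(v,y)\ge w(v,x).\tag{1}$$

**Problem Statement.** Preprocess the input so that, for any $q\in X$ and $1\le k\le n$, a small set $S$ with $I_q(S)$ close to $OPT_q^k$ can be reported quickly. We work on the real RAM and measure space in words. Table 1 lists the main notation.

| Notation | Meaning |
|---|---|
| $\bar n$ | $n$ in the plane; $n$ plus the sum of the road degrees, which is $O(n+N)$, on a road network |
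| $f_x$, $F_x^k$ | sampled versions of $I_x$ and $OPT_x^k$ |
| $f_x(u\mid S)$ | marginal gain $f_x(S\cup\{u\})-f_x(S)$ |
| $C_Z(x)$, $\Gamma_Z(x)$ | users in the Voronoi cell of $x\in Z$, and neighbours of $x$ |
| $S_x(j)$, $g_x(j)$ | first $j$ greedy seeds for $x$, and the next marginal gain |

TABLE 1. Notation

### 2.2 Preliminary

#### 2.2.1 Sampling

Given $\xi\in(0,1)$, draw $R=\lceil 2n^3/\xi^2\rceil$ instances, and let $J(S,v)$ be the fraction in which $S$ reaches $v$. Put
$$f_x(S)=\sum_v w(v,x)J(S,v),\qquad F_x^k=\max_{|S|\le k}f_x(S).$$
Each $J(\cdot,v)$ is monotone and submodular, and equals 1 on sets containing $v$. Every nonzero marginal gain of $f_x$ is at least $1/(RW)$. The instances are used only during construction.

**Lemma 1.** *With probability at least $1-2^{-n}$, the following holds for all $q$, $k$, $S$ and $\kappa\in[0,1]$. If $f_q(S)\ge\kappa F_q^k$, then $I_q(S)\ge(\kappa-2\xi)OPT_q^k$.*

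*Proof:* By Hoeffding's inequality and a union bound, $|J(S,v)-I(S,v)|\le\xi/n$ for all $S,v$, except with probability $n2^{n+1}e^{-4n}\le2^{-n}$. Then, for every $S$,
$$|f_q(S)-I_q(S)|\le\xi\max_v w(v,q)\le\xi\,OPT_q^k.$$
Apply this to the given set and to an optimal set. □

#### 2.2.2 Searching among Discs

We use two known structures, both constructible in polynomial time.

**Fact 1 (Shallow cuttings [5], [6], with point location [7]).** *For $M$ open discs and an integer $b\ge1$, there is a structure of size $O(M)$ with the following behaviour. Given a point $q$, in $O(\log M)$ time it either fails or points to a stored list of $O(b)$ discs that includes every disc containing $q$. It fails only if more than $b$ discs contain $q$.*

This is the shallow cutting of the planes obtained by lifting the discs to $\mathbb R^3$. Since $X$ is finite, the discs can be put in general position without changing which locations they contain.

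**Fact 2 (Power diagrams [8], [7]).** *For $M$ closed discs, there is a structure of size $O(M)$ that finds a disc containing a given point, or reports that there is none, in $O(\log M)$ time.*

## 3 Pivot Selection

This section contains all the geometry. It provides two structures, each built for an arbitrary class $A\subseteq X$ of locations and each drawing its pivots from $A$.

### 3.1 Voronoi Neighbours

**Lemma 2.** *For every nonempty $Z\subseteq X$ there are disjoint sets $C_Z(x)\subseteq V$, $x\in Z$, and a simple planar graph on $Z$ with neighbourhoods $\Gamma_Z(x)$, such that every user $v\notin C_Z(x)$ satisfies $d(v,y)\le d(v,x)$ for some $y\in\Gamma_Z(x)$.*

*Proof:* In the plane, let $C_Z(x)$ be the users strictly closer to $x$ than to any other member of $Z$. Join two members when their Voronoi cells share an edge. The interior of a cell is the intersection of the open halfplanes determined by its neighbours, which gives the claim.

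On a road network, fix a ranking of $X$. Assign each vertex $z$ to the $x\in Z$ that minimizes $(d(x,z),\operatorname{rank}x)$ lexicographically. If $z$ is assigned to $x$, so is every vertex on a shortest path from $x$ to $z$. The cells are therefore connected, and contracting them gives a planar graph on $Z$. Let $C_Z(x)$ be the users in the cell of $x$. If $v\notin C_Z(x)$, let $z$ be the first vertex outside that cell on a shortest path from $x$ to $v$. It is assigned to a neighbour $y$, and
$$d(v,y)\le d(v,z)+d(z,y)\le d(v,z)+d(z,x)=d(v,x).\qquad\square$$

The *load* of $x$ is $|C_Z(x)|$, plus, on a road network, the sum of the degrees of the vertices in its cell. The loads sum to at most $\bar n$, and the average of $|\Gamma_Z(x)|$ is less than 6.

### 3.2 The Cover Structure

The first structure dominates the audience of a query by the audiences of a few pivots. Its proof combines backwards analysis [9] with repeated resampling of unserved locations, as in Thorup and Zwick [10].

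**Lemma 3.** *Let $A\subseteq X$ and let $1\le b\le n$ be an integer. In expected polynomial time we can build a structure of size $O(\bar n\log N)$, with $O((\bar n/b)\log N)$ pivots from $A$, that accepts or rejects any $q\in X$ in $O(\log^2(nN))$ time.*

*It accepts every $q\in A$. Whenever it accepts $q$, it provides a set $Y(q)$ of at most 23 pivots and a list $P(q)$ of $O(b)$ users such that*
$$\text{every }v\notin P(q)\text{ has }w(v,q)\le w(v,y)\text{ for some }y\in Y(q).\tag{2}$$
*Writing out $P(q)$ takes $O(b)$ time in the plane and $O(b\log 2b)$ time on a road network.*

*Proof:* *Choice of pivots.* Let $s=\lceil4\bar n/b\rceil$. We proceed in rounds, keeping a set $B$ of unserved locations, initially $A$. If $|B|\le s$, the round takes $Y=B$. Otherwise it takes a uniformly random $s$-subset $Y$ of $B$. Call $q\in B$ *good* if $q\in Y$, or if in $Z=Y\cup\{q\}$ it has load at most $b$ and at most 23 neighbours.

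If $q$ is uniform in $B\setminus Y$, then conditioned on $Z$ it is uniform in $Z$. Its expected load is thus below $b/4$, and its expected degree is below 6. By Markov's inequality it is good with probability at least $1/2$. Hence, with probability at least $1/3$, a quarter of $B$ is good. Resample until this happens, and remove the good locations from $B$. There are $O(\log N)$ rounds.

A query that is itself a pivot is found in a search tree and receives $Y(q)=\{q\}$ and $P(q)=\emptyset$. We now treat the other queries.

*Road networks.* For each $q\in A$, store the round in which it was good and the set $Y(q)=\Gamma_Z(q)$. For each round and each vertex, store the pair (distance, rank) of the pivot in $Y$ to which the vertex is assigned. Run Dijkstra's algorithm from $q$, entering only vertices at which $q$ beats the stored pair. This explores exactly the cell of $q$ in $O(b\log2b)$ time and yields $P(q)=C_Z(q)$. Property (2) follows from Lemma 2 and (1).

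*The plane.* We give a test for one round, using $O(n)$ space and $O(\log n)$ time. A query is accepted by the first round whose test it passes.

Apply Fact 1, with parameter $b$, to the open discs with centre $v$ and radius $d(v,Y)$, for $v\in V$. If it fails, the test fails. Otherwise let $P(q)$ be the users on the returned list. This list includes every user strictly closer to $q$ than to $Y$.

Next, clip the Voronoi diagram of $Y$ to a square whose interior contains $X$ and all users. Let $Y(q)$ be the set of $y\in Y$ whose clipped cell contains a point strictly closer to $q$ than to $y$. It has three properties.

(i) $Y(q)\subseteq\Gamma_{Y\cup\{q\}}(q)$. Indeed, for $y\in Y(q)$ the bisector of $q$ and $y$ crosses the interior of the cell of $y$.

(ii) Property (2) holds. Let $v\notin P(q)$, so that $d(v,Y)\le d(v,q)$. Let $z$ be the first point on the segment from $q$ to $v$ with $d(z,Y)\le d(z,q)$. Some $y\in Y$ is a nearest pivot for a sequence of earlier points converging to $z$. Then $y\in Y(q)$ and $d(z,y)\le d(z,q)$. Hence $d(v,y)\le d(v,z)+d(z,q)=d(v,q)$, and (1) applies.

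(iii) $Y(q)$ can be found by disc searching. For each $y\in Y$ and each vertex $z$ of its clipped cell, form the open disc with centre $z$ and radius $d(z,y)$. There are $O(|Y|)$ discs. By convexity of the cells, $y\in Y(q)$ exactly when one of its discs contains $q$. If the disc of $(z,y)$ contains $q$, all points of the square near $z$ have their nearest pivots in $Y(q)$. So $(z,y)$ is also a vertex–cell pair in the clipped diagram of $Y(q)$. Consequently only $O(|Y(q)|)$ of the discs contain $q$.

Apply Fact 1 to these discs with a sufficiently large constant parameter. If it fails, the test fails. Otherwise compute $Y(q)$ from the returned list, and pass if $|Y(q)|\le23$. By (i) and (iii), every good location passes. By (ii), every location that passes satisfies (2). □

### 3.3 The Transfer Structure

The second structure works in the opposite direction: it finds one pivot whose audience is partly inherited by the query. Fix a constant $\eta\in(0,1/100]$, on which hidden constants may depend. Put
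$$\rho=\tfrac1{12}-2\eta\ \text{ in the plane},\qquad \rho=\tfrac16-\eta\ \text{ on a road network}.$$
Suppose a location $x$ carries a probability distribution $\mu_x$ on $V$. The *share* of $y$ in $x$ is
$$\sigma(x,y)=\mu_x\big(\{v:d(v,y)\le d(v,x)\}\big).$$
We say that $x$ *supplies* $y$ if $\sigma(x,y)\ge(1-\eta)/6$. Every $x$ supplies itself. In the plane, a variant of the centerpoint argument [11] approximates the supplied locations by discs.

**Lemma 4.** *In the plane, given $x$ and $\mu_x$, we can compute in expected polynomial time $O(1)$ closed discs whose union contains every point supplied by $x$, and contains only points $y$ with $\sigma(x,y)\ge\rho$.*

*Proof:* View $\mu_x$ as a distribution on positions. By the Vapnik–Chervonenkis theorem [12], a random sample of $O(1)$ points gives, with constant probability, a distribution $\mu'$ that is within $\eta$ of $\mu_x$ on every halfplane. This can be verified in polynomial time.

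Let $\gamma=1/12-\eta$. Call a subset $T$ of the support of $\mu'$ *large* if $\mu'(T)>1-\gamma$. Let $K$ be the intersection of the convex hulls of all large sets. Any three large sets meet, so by Helly's theorem $K$ is a nonempty, possibly degenerate, polygon. It has $O(1)$ vertices. For each vertex $c$, take the disc with centre $c$ and radius $d(c,x)$.

The point $x$ lies in every disc, and $\sigma(x,x)=1$. For $y\ne x$, let $H$ be the closed halfplane of points at least as close to $y$ as to $x$. Then $\sigma(x,y)=\mu_x(H)$, and $y$ lies in the disc of $c$ exactly when $c\in H$.

If $c\in H$, then $\mu'(H)\ge\gamma$. Otherwise the support points outside $H$ would form a large set whose hull misses $c$. Hence $\sigma(x,y)\ge\gamma-\eta=\rho$.

Conversely, if $x$ supplies $y$, then $\mu'(H)\ge2\gamma$. Any two large sets then have a common point in $H$. By Helly's theorem $K$ meets $H$, so $H$ contains a vertex of $K$. □

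**Lemma 5.** *Let $b\ge1$, and suppose each $x\in A$ carries a distribution with $\mu_x(v)\le1/b$ for all $v$. In expected polynomial time we can build a structure of size $O(\bar n\log N)$, with $O((n/b)\log N)$ pivots from $A$, that accepts or rejects any $q\in X$ in $O(\log(nN))$ time.*

*It accepts every $q\in A$. Whenever it accepts $q$, it returns a pivot $z$ with $\sigma(z,q)\ge\rho$.*

*Proof:* We may assume $A\neq\emptyset$, which forces $b\le n$. Let $s=\lceil14n/(\eta b)\rceil$, and consider any $s$-subset $Z$ of $A$.

Since the average degree is below 6, more than $s/7$ members have at most six neighbours. At most $n/(\eta b)\le s/14$ members have more than $\eta b$ users in their cells. So at least $s/14$ members $x$ have both $|\Gamma_Z(x)|\le6$ and $\mu_x(C_Z(x))\le\eta$. By Lemma 2, the shares in $x$ of its neighbours sum to at least $1-\eta$. Each such $x$ therefore supplies another member of $Z$.

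Now let $B\subseteq A$ with $|B|\ge s$, and average over its $s$-subsets. At least a $1/(14s)$ fraction of the ordered pairs $(x,y)$ of distinct members of $B$ have $x$ supplying $y$. Thus some $x\in B$ supplies at least $|B|/(14s)$ members of $B$, counting itself. Make it a pivot, delete the members it supplies, and repeat.

Starting from $B=A$, fewer than $s$ locations remain after $O(s\log N)$ steps. Make these pivots too. Every location of $A$ is now supplied by a pivot.

On a road network, store a supplying pivot for each $q\in A$ in a table. In the plane, store the discs of Lemma 4 for all pivots in the structure of Fact 2. □

## 4 AUG-DA Approach

In this section we take $\eta=1/1000$, so that $\rho\ge1/13$ in both geometries. Given $\epsilon\in(0,1/2)$, we sample with $\xi=\epsilon/4$ and put $t=\lceil\log_2(184/\epsilon)\rceil$.

### 4.1 Index Construction

Run the greedy algorithm on $f_x$ for every $x\in X$. Let $S_x(j)$ be its first $j$ seeds, with $S_x(j)=V$ for $j\ge n$, and let
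$$g_x(j)=\max_u f_x(u\mid S_x(j)).$$
By submodularity $g_x$ is non-increasing, and so
$$g_x(j)\le f_x(S_x(k))/k\le F_x^k/k\qquad\text{for }j\ge k.\tag{3}$$

Let $\Lambda$ consist of 0 and the powers of two in $[1/(RW),2n]$. Then $|\Lambda|=O(\log(nW/\epsilon))$, and every marginal gain $g$ has some $\lambda\in\Lambda$ with $g\le\lambda\le2g$.

For each power of two $b\in[4,n]$, each $i\in\{1,\dots,t\}$ and each $\lambda\in\Lambda$, we build the following.

- $\mathrm{Cover}(b,i,\lambda)$ is the structure of Lemma 3, with parameter $b$, for the class $\{x:g_x(ib)\le\lambda\}$.
- For $\lambda>0$, $\mathrm{Transfer}(b,i,\lambda)$ is the structure of Lemma 5, with parameter $b/4$, for the class
$$\{x:\ g_x(ib)\le\lambda\ \text{ and }\ g_x((i+1)b)>\lambda/4\}.$$

Every pivot $y$ of either structure stores the ordered list $S_y((i+1)b)$.

The second class consists of the locations whose gains stall during block $i+1$ of the greedy sequence. To define their distributions, put
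$$a_x(v)=w(v,x)\big[J(S_x((i+1)b),v)-J(S_x(ib),v)\big].$$
Each of the $b$ greedy steps in this block gains more than $\lambda/4$. Moreover, seeding $v$ itself gains at least $w(v,x)(1-J(S_x(ib),v))$. Hence
$$\sum_v a_x(v)>b\lambda/4,\qquad a_x(v)\le f_x(v\mid S_x(ib))\le\lambda.\tag{4}$$
Let $\mu_x$ be $a_x$ normalized to total mass 1. By (4), $\mu_x(v)\le4/b$, as Lemma 5 requires.

### 4.2 Search Algorithm

When $\mathrm{Cover}(b,i,\lambda)$ accepts $q$, write
$$U(b,i,\lambda)=P(q)\cup\bigcup_{y\in Y(q)}S_y(ib).$$
Algorithm 1 first looks for a stall. If it finds none, it relies on the cover structure alone.

**Algorithm 1: AUG-DA Query**

```
Input : q: a location in X, k: the budget.
Output: a seed set.
1  b ← the smallest power of two with b ≥ 1248k;
2  if b > n then return V;
3  for i = 1, ..., t and each positive λ in Λ do
4      if Cover(b,i,λ) and Transfer(b,i,λ) both accept q then
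5          z ← the pivot returned by Transfer(b,i,λ);
6          return U(b,i,λ) ∪ S_z((i+1)b);
7  λ ← the smallest member of Λ for which Cover(b,t,λ) accepts q;
8  return U(b,t,λ);
```

Line 7 is well defined because the largest member of $\Lambda$ exceeds every marginal gain.

### 4.3 Analysis

Let $O^*$ be a set of at most $k$ users with $f_q(O^*)=F_q^k$. We compare both the output $S$ and $O^*$ with their union.

**Lemma 6.** *If $\mathrm{Cover}(b,i,\lambda)$ accepts $q$ and $S\supseteq U(b,i,\lambda)$, then*
$$f_q(S\cup O^*)-f_q(S)\le23k\lambda.$$

*Proof:* Fix a user $u$. Users in $P(q)$ are already seeds, so they contribute nothing to $f_q(u\mid S)$. Charge every other user $v$ to a pivot $y\in Y(q)$ with $w(v,q)\le w(v,y)$. Since $S\supseteq S_y(ib)$ and $J(\cdot,v)$ is submodular, the contribution of $v$ to $f_q(u\mid S)$ is at most its contribution to $f_y(u\mid S_y(ib))$. Thus
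$$f_q(u\mid S)\le\sum_{y\in Y(q)}g_y(ib)\le23\lambda.$$
Sum over $u\in O^*$ and use submodularity. □

**Lemma 7.** *If $b\ge1248k$, $\mathrm{Transfer}(b,i,\lambda)$ returns $z$ on $q$, and $S\supseteq S_z((i+1)b)$, then*
$$f_q(S\cup O^*)-f_q(O^*)\ge23k\lambda.$$

*Proof:* Write $T=S_z(ib)$, $T^+=S_z((i+1)b)$ and $\Delta_v=J(S\cup O^*,v)-J(O^*,v)$. By monotonicity, $\Delta_v\ge0$ and
$$\Delta_v\ge\big[J(T^+,v)-J(T,v)\big]-\big[J(T\cup O^*,v)-J(T,v)\big].$$
Let $D=\{v:d(v,q)\le d(v,z)\}$. On $D$ we have $w(v,q)\ge w(v,z)$. The second bracket is nonnegative for every $v$, so
$$f_q(S\cup O^*)-f_q(O^*)\ge\sum_{v\in D}w(v,z)\Delta_v\ge\sum_{v\in D}a_z(v)-\big[f_z(T\cup O^*)-f_z(T)\big].$$
By Lemma 5 and (4), the last sum is at least $\rho b\lambda/4\ge24k\lambda$. The subtracted term is at most $k\,g_z(ib)\le k\lambda$. □

**Theorem 1.** *In the setting of Section 2.1, let $\epsilon\in(0,1/2)$. AUG-DA is built in expected time polynomial in $n$, $N$, $\log W$ and $1/\epsilon$, and has size*
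$$O\big(\bar n\log^2(1/\epsilon)\,\log n\,\log N\,\log(nW/\epsilon)\big).$$
*With probability at least $1-2^{-n}$, simultaneously for all $q\in X$ and $1\le k\le n$, it returns a set $S$ with*
$$|S|=O(k\log(1/\epsilon))\quad\text{and}\quad I_q(S)\ge(1-\epsilon)OPT_q^k.$$
*The query time is $O(k\log(1/\epsilon))+\tilde O(1)$ in the plane, and $O(k\log k)$ more on a road network.*

*Proof:* If Line 2 returns, then $n=O(k)$ and $V$ has maximum spread. If Line 6 returns $S$, Lemmas 6 and 7 give
$$f_q(S)\ge f_q(S\cup O^*)-23k\lambda\ge F_q^k.$$

Suppose Line 7 is reached. We claim that $g_q((i+1)b)\le g_q(ib)/2$ for each $i\le t$. This is clear if $g_q(ib)=0$. Otherwise choose $\lambda\in\Lambda$ with $g_q(ib)\le\lambda\le2g_q(ib)$. If $g_q((i+1)b)>\lambda/4$, then $q$ belongs to both classes for $(b,i,\lambda)$, and the algorithm would have returned at Line 6. So $g_q((i+1)b)\le\lambda/4\le g_q(ib)/2$, as claimed.

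Together with (3), this gives $g_q(tb)\le2^{1-t}F_q^k/k$. The value chosen in Line 7 is at most $2g_q(tb)$, because a cover structure accepts every member of its class. By Lemma 6,
$$f_q(S)\ge F_q^k-92\cdot2^{-t}F_q^k\ge(1-\epsilon/2)F_q^k.$$
In all cases, Lemma 1 yields the stated ratio.

The output is a union of $P(q)$ and at most 24 lists of length at most $(t+1)b$, so it has size $O(kt)$. A query makes $O(t|\Lambda|)$ tests, each taking $O(\log^2(nN))$ time. It writes out lists only once, and removes duplicates by marking users.

There are $O(t|\Lambda|\log n)$ triples $(b,i,\lambda)$. Each has $O((\bar n/b)\log N)$ pivots with $O(tb)$ seeds apiece, for $O(\bar nt\log N)$ words. This gives the size bound. Every step of the construction takes expected polynomial time. □

## 5 FIX-DA Approach

When the budget cannot be exceeded, we borrow the seeds of a single pivot. Lemma 5 needs few pivots only if no user carries much of the spread. We therefore reserve a small part of the budget for the heaviest users and truncate the remaining weights.

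**Theorem 2.** *In the setting of Section 2.1, fix a constant $\epsilon>0$. An index of size $\tilde O(\bar n)$ can be built in expected time polynomial in $n$, $N$ and $\log W$, with the following guarantee. With probability at least $1-2^{-n}$, for all $q\in X$ and $1\le k\le n$, it returns at most $k$ seeds with ratio at least*
$$\frac{1-1/e}{12}-\epsilon\ \text{ in the plane},\qquad\frac{1-1/e}{6}-\epsilon\ \text{ on a road network}.$$
*The query times are $O(k)+\tilde O(1)$ and $O(k\log k)+\tilde O(1)$, respectively. For small $\epsilon$, the ratios exceed $1/20$ and $1/10$.*

*Proof:* Let $\eta$ be a sufficiently small constant, and sample with $\xi=\eta$. By submodularity, $F_q^{k'}\ge(k'/k)F_q^k$ for $k'\le k$. At the cost of a factor $1-\eta$, it thus suffices to serve the $O(\log n)$ budgets of the form $\lceil(1+\eta)^j\rceil$. Fix such a budget $k$.

Let $c$ be an integer constant with $|P(q)|\le cb$ in Lemma 3. Put
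$$h=\lfloor\eta k/(c+23)\rfloor,\qquad \ell=k-(c+23)h.$$
Then $\ell\ge(1-\eta)k\ge h$.

*Step 1: heavy users.* If $h=0$, put $\theta(q)=1$ and $L(q)=\emptyset$ for all $q$.

If $h\ge1$, let $\theta$ range over $1,\frac12,\dots,\theta_{\min}$, where $\theta_{\min}$ is the first of these values below $1/W$. For each $\theta$, apply Lemma 3, with parameter $h$, to the locations at which at most $h$ users have weight above $\theta$. Each pivot stores those users.

Let $\theta(q)$ be the smallest $\theta$ whose structure accepts $q$. It exists because the class for $\theta=1$ is all of $X$. Let $L(q)$ be the union of $P(q)$ and the lists of the pivots in $Y(q)$. Then $|L(q)|\le(c+23)h$, and by (2) $L(q)$ contains every user with $w(v,q)>\theta(q)$.

If $\theta(q)=\theta_{\min}$, then $L(q)$ contains all users of positive weight, and we return it. Otherwise $q$ is outside the class for $\theta(q)/2$, so
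$$\text{more than }h\text{ users have }w(v,q)>\theta(q)/2.\tag{5}$$

*Step 2: truncated weights.* For each remaining location $x$, define
$$\tilde f_x(S)=\sum_v\min\{w(v,x),\theta(x)\}\,J(S,v).$$
Let $T_x$ be the first $\ell$ greedy seeds for $\tilde f_x$, and let $M_x=\tilde f_x(T_x)$. By [13] and submodularity,
$$M_x\ge(1-1/e)(1-\eta)\max_{|S|\le k}\tilde f_x(S).\tag{6}$$
If $M_x=0$, all weights at $x$ vanish and any answer is optimal, so we ignore such $x$. Put
$$\mu_x(v)=\min\{w(v,x),\theta(x)\}\,J(T_x,v)/M_x.$$

When $h\ge1$, (5) and $\ell\ge h$ give $M_x\ge(1-1/e)h\theta(x)/2\ge h\theta(x)/4$, and hence $\mu_x(v)\le4/h$. When $h=0$, we have $k=O(1)$. In both cases Lemma 5 applies with $b=\max\{1,h/4\}=\Omega(k)$. Also, $1/(8W)\le M_x\le n$.

Group the locations by $\theta(x)$ and by $j(x)=\lfloor\log_{1+\eta}M_x\rfloor$. Build the structure of Lemma 5 for each of the $\tilde O(1)$ groups, and let each pivot $z$ store $T_z$. Every structure in Steps 1 and 2 takes $O(\bar n\log N)$ words, including its lists.

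*Step 3: queries.* Compute $\theta=\theta(q)$ and $L(q)$. Among the groups with this $\theta$, take the largest $j$ whose structure accepts $q$, and let $z$ be the pivot it returns. Output $S=L(q)\cup T_z$, which has at most $k$ users. If no group accepts, then $M_q=0$ and we output $\emptyset$.

The group of $q$ accepts $q$, so $M_z\ge M_q/(1+\eta)$. Weights truncated at $\theta$ still satisfy (1), so
$$\tilde f_q(T_z)\ge\sigma(z,q)M_z\ge\rho M_z.$$
Let $E=\sum_v\max\{w(v,q)-\theta,0\}$. Every user that contributes to $E$ is in $L(q)$. Therefore
$$f_q(S)\ge E+\frac{\rho M_q}{1+\eta},\qquad F_q^k\le E+\max_{|S'|\le k}\tilde f_q(S').$$
By (6), the ratio with respect to $f_q$ is at least $\rho(1-1/e)(1-\eta)/(1+\eta)$. Rounding the budget and applying Lemma 1 lose a further $O(\eta)$. A query makes $\tilde O(1)$ tests and writes out one set $L(q)$ and one list $T_z$, which gives the time bounds. □

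## 6 Lower Bounds

Neither theorem achieves ratio $1-1/e-\epsilon$ with $k$ seeds. We now show that, for general decay, no pointer-based index with comparable costs does.

### 6.1 Index Size

We use the pointer machine model of range reporting [14], [15]. An index is a directed graph of memory cells with out-degree at most two. A cell names at most one user and may hold any other information. A query starts at a root and follows pointers, and it may output a user only after visiting a cell that names that user. All computation is free.

Our indexes for the plane consist of search trees, point-location structures and lists, so they fit this model. The proof below adapts the counting argument of [14], [15] to approximate answers.

**Theorem 3.** *Fix constants $\beta\ge1$, $\kappa\in(\beta/2,1]$ and $c\ge1$. There is a constant $c'$ such that, for all integers $T\ge1$ and $n\ge c'T^2$, some instance in the plane with $n$ users and $N\le n^2$ has the following property. Any pointer machine index that answers every query $(q,k)$ with at most $\beta k$ seeds of spread at least $\kappa\,OPT_q^k$, while visiting at most $c(k+T)$ cells, has $\Omega(n^2/T^2)$ cells.*

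*In this instance, $\mathcal G$ is a directed matching, and all users have weight 1 up to a common radius and weight 0 beyond it.*

*Proof:* Let $\gamma=2\kappa-\beta\in(0,1]$, $k=\max\{T,\lceil2/\gamma\rceil\}$ and $a=\lfloor n/(4k^2)\rfloor$. For large $c'$ we have $a\ge1$. Let
$$X=\{1,\dots,a\}\times\{1,\dots,ka\}.$$
Take the $2k^2a$ lines with slope in $\{1,\dots,k\}$ and intercept in $\{1-ka,\dots,ka\}$. Every location lies on exactly $k$ of them. A location not on a given line is at distance at least $1/(2k)$ from it.

*The instance.* Put $\delta=1/(4k)$ and $\Delta=3ka$, and let the common radius be $r=\Delta^2/\delta$. For a line $\ell$, let $z$ be its point on the vertical axis and $\nu$ a unit normal. Place users $u_\ell$ and $u'_\ell$ at $z+(r-\delta)\nu$ and $z-(r-\delta)\nu$. Add the edge from $u_\ell$ to $u'_\ell$ with probability 1. Any remaining users are isolated and far away.

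Every location $q$ is within distance $\Delta$ of $z$. If $q$ lies in the closed halfplane of $\ell$ into which $\nu$ points, then
$$d(q,u_\ell)^2\le(r-\delta)^2+\Delta^2\le r^2.$$
Otherwise $d(q,u_\ell)\ge r+\delta$. The symmetric statement holds for $u'_\ell$. Thus $w(u_\ell,q)+w(u'_\ell,q)$ is 2 if $q\in\ell$, and is 1 otherwise. It follows that $OPT_q^k=2k$ and
$$I_q(S)\le|S|+|\{\ell:\ q\in\ell,\ u_\ell\in S\}|.$$
A valid answer to $(q,k)$ must therefore contain $u_\ell$ for at least $\gamma k$ lines through $q$.

*Counting.* The query visits a rooted tree of at most $2ck$ cells. Mark $\lceil\gamma k\rceil$ of them that name distinct users $u_\ell$ with $q\in\ell$, and list these cells in preorder. There are at least $\gamma k/2$ consecutive pairs, and their tree distances sum to at most $4ck$. So at least $\gamma k/4$ pairs are at tree distance at most $D=\lceil16c/\gamma\rceil$. The two cells of such a pair are both reachable in at most $D$ steps from a common cell.

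An index with $M$ cells has at most $4^{D+1}M$ pairs with this property. Two lines meet in at most one point, so each pair is counted for at most one location. Hence
$$4^{D+1}M\ge ka^2\cdot\gamma k/4,$$
and $M=\Omega(k^2a^2)=\Omega(n^2/T^2)$. □

Take $T=n^{o(1)}$. With $k$ seeds, every constant ratio above $1/2$ then requires $n^{2-o(1)}$ cells. The same holds for ratio $1-\epsilon$ with $\beta k$ seeds, for any constant $\beta<2-2\epsilon$.

### 6.2 Number of Seeds

The remaining bound is a standard consequence of the hardness of set cover.

**Lemma 8.** *Fix $\epsilon\in(0,1)$ and $\beta<\ln(1/\epsilon)$. Unless NP $\subseteq$ BPP, no randomized index with polynomial construction and query time returns, on all instances, at most $\beta k$ seeds with spread at least $(1-\epsilon)OPT_q^k$.*

*Proof:* Take a set cover instance with $p$ elements, and guess its optimum $k$. Create a user of constant weight 0 for each set and a user of constant weight 1 for each element. Join each set to its elements by edges of probability 1. A seed that is an element can be replaced by a set containing it.

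The index therefore finds at most $\beta k$ sets covering all but an $\epsilon$ fraction of the elements. Its answer can be checked, and the call repeated if it fails. Applying this repeatedly to the uncovered elements gives a cover of size at most $\beta k(1+\ln p/\ln(1/\epsilon))$. For every constant $\delta>0$, approximating set cover within $(1-\delta)\ln p$ is NP-hard [16]. □

## 7 Related Work

**Influence Maximization in Social Networks.** Kempe et al. [1] established the greedy $1-1/e-\epsilon$ approximation. Reverse influence sampling [17], [18] made it fast, and Seddighin [19] and Zhang [20] recently obtained nearly linear time for every budget. These algorithms solve one instance at a time. Cohen et al. [21] allow general decay functions, but their decay is in the distance from the seeds within the social graph, not from a query location.

**Influence Maximization in Geo-social Networks.** Li et al. [22] index queries that target a region. Wang et al. [2] introduced distance weights and pivot-based bounds, and theirs is the closest work to ours. Their MIA-DA has a guarantee only for a proxy of the spread. Their RIS-DA has a better ratio than FIX-DA, but it is designed for a common exponential decay and processes samples at query time. Zhong et al. [23] study where to place the sampled locations. Jin et al. [3] combine reverse nearest neighbours on road networks with influence, and select places rather than seeds.

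We know of no earlier near-linear index for arbitrary monotone decay that guarantees a constant ratio, with or without extra seeds, in time nearly proportional to the output.

**Geometric Searching.** Exponential weights admit near-linear structures for weighted averages in the plane, as Huang and Chen [24] show. Their method relies on the form of the decay. For hard cutoffs, van der Horst et al. [25] answer approximate range mode queries on discs, a relative of the case $k=1$, in near-linear space and roughly $\sqrt n$ time.

Lemma 3 is in the spirit of shallow cuttings [5] and of Clarkson–Shor sampling [26]. A shallow cutting serves points that lie in few ranges, whereas Lemma 3 serves an arbitrary class of locations and takes its pivots from that class. Planar graphs that connect the points inside each range were used earlier to construct $\epsilon$-nets [27]. To our knowledge, the transfer structure and its combination with the cover structure through stalling greedy gains are new.

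## 8 Conclusion

Online DAIM does not need smooth or shared decay. For a finite set of locations in the plane or on a planar road network, monotone weights in $\{0\}\cup[1/W,1]$ suffice for a near-linear index. It attains $1-\epsilon$ of the optimum with $O(k\log(1/\epsilon))$ seeds, or a constant fraction with $k$ seeds. On a pointer machine, ratio $1-1/e-\epsilon$ with $k$ seeds and comparable query time requires nearly quadratic space.

Three questions remain open. The best ratio with $k$ seeds, near-linear space and $O(k)+\tilde O(1)$ time on a pointer machine lies between $1/20$ and $1/2$ in the plane. Our construction examines all $N$ locations, and it would be useful to avoid this. Finally, we have not treated decay functions supplied with the query, or queries with several locations.
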